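\documentclass[10pt,a4paper]{article}

\usepackage{mathptmx}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\par\noindent\textit{Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Identifying Inter-Coder Reliability: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Coders may agree on an item because they recognize its category or because their guesses happen
  to coincide. In Schuster's coder model the reliability is the probability of recognition, and his
  main theorem expresses it through expected frequencies of double and triple coincidences.

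  This note gives a short, self-contained proof of all five parts of that theorem. The probability
  of choosing a given category takes at most two values as the item varies, and the quotient of
  moments which occurs in the theorem is the sum of these two values and their mean over the items.
  This can be read off from one coefficient of a cubic polynomial, without expanding any third
  moment. The formula stated by Schuster for two true categories turns out to hold for any larger
  number as well.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When several coders sort items into nominal categories, part of their agreement is due to guessing.
The classical coefficients $S$ \cite{Bennett}, $\pi$ \cite{Scott} and $\kappa$ \cite{Cohen} each
discount this part by a fixed rule. One may instead model the guessing and ask for the probability
$\beta$ that a coder knows the answer, see Moss \cite{Moss} for a general treatment of such models.

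Schuster \cite{Schuster} leaves both the distribution of the guesses and that of the true categories
unknown. His Theorem~1 shows that $\beta$ is nevertheless determined by the expected coincidence
frequencies of three coders if at least two true categories occur, and by those of two coders if at
least three occur. His proof is the only one of the whole theorem that we know. It expands the
expectations as polynomials in the model parameters and factors their differences. In the case of
two true categories it goes on to derive and solve a quadratic equation for their frequencies, with a
separate discussion of the degenerate case.

Related identification results are known for other latent class models. If one records only how many
coders choose a fixed category, one obtains a mixture of two binomial distributions, for which
Blischke \cite{Blischke} studied moment estimators. Jaffe, Nadler and Kluger
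\cite[Sections 4.1 and 5]{Jaffe} recover the class frequencies and the accuracies of classifiers from
centered second and third moments, comparing one class with all the others. Rozza et al.\
\cite{Rozza} use centered moments in a model with uniformly distributed errors. We take over the idea
of centering. Applied to Schuster's formulae, however, it still leaves two calculations: one has to
evaluate a third central moment and convert it into uncentered moments.

We avoid both by averaging a polynomial which vanishes on the support of a distribution. This device
is classical in Prony's method and in the theory of mixtures, see Lindsay \cite{Lindsay}. The point
here is to take the \emph{mean} as an additional root, for then the quotient in Schuster's theorem
appears directly as the sum of the roots.

The two identities obtained in Proposition~\ref{prop:moments} are equivalent to equations (11), (25)
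and (27) of \cite{Schuster}, and our treatment of the linear system in part~\ref{it:pairs} of the
theorem is a shortened form of the argument given there. The simplification lies in how the
identities are derived and used. The guessing distribution cancels in the first step and does not
return, and the expansions, the factorization, the quadratic equation and its case distinction are
not needed. No result from the literature is used in the proof.

\section{The Model}
\label{sec:model}

We keep the notation of \cite{Schuster}. Let $C$ be a finite set of categories and
$\N_N=\{1,\ldots,N\}$ the set of items. A \textit{coder model} $(\beta,\gamma,\mathbf{p})$ consists
of a reliability parameter $\beta\in[0,1]$, a map $\gamma:\N_N\to C$ giving the true categories, and
a probability vector $\mathbf{p}=(p_c)_{c\in C}$ describing the guesses. The ratings $X_{i,k}$ of
item $k$ by coder $i$ are independent random variables with
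\begin{equation}
  \label{eq:model}
  \Prob(X_{i,k}=c)=q_c(k):=\beta\,\delta_{c,\gamma(k)}+(1-\beta)p_c ,
\end{equation}
where $\delta$ is the Kronecker symbol. For a function $g$ on the items we write
$\av{g}:=\frac1N\sum_{k=1}^N g(k)$. The proportion of items with true category $c$ is
$\tau_c:=\av{\delta_{c,\gamma(\cdot)}}$.

\section{Inter-Coder Agreement}
\label{sec:agreement}

As the coders are independent, the expected coincidence frequencies are moments of the
functions $q_c$:
\begin{alignat*}{2}
  e_{1,c} &:= \E\bigl(\tfrac1N\#\{k: X_{1,k}=c\}\bigr) &&=\av{q_c},\\
  e_{2,c,d} &:= \E\bigl(\tfrac1N\#\{k: X_{1,k}=c,\ X_{2,k}=d\}\bigr) &&=\av{q_cq_d},\\
  e_{3,c} &:= \E\bigl(\tfrac1N\#\{k: X_{1,k}=X_{2,k}=X_{3,k}=c\}\bigr) &&=\av{q_c^3}.
\end{alignat*}
We put $e_{2,c}:=e_{2,c,c}$. Subtracting from \eqref{eq:model} its average over the items removes
$\mathbf{p}$:
\begin{equation}
  \label{eq:centered}
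  q_c(k)-e_{1,c}=\beta\,(\delta_{c,\gamma(k)}-\tau_c).
\end{equation}

\begin{proposition}
  \label{prop:moments}
  In every coder model, for all $c,d\in C$,
  \begin{align}
    e_{2,c,d}-e_{1,c}e_{1,d} &= \beta^2\tau_c(\delta_{c,d}-\tau_d),\label{eq:second}\\
    e_{3,c}-e_{1,c}^3 &= \bigl(3e_{1,c}+\beta(1-2\tau_c)\bigr)\,(e_{2,c}-e_{1,c}^2).\label{eq:third}
  \end{align}
\end{proposition}

\begin{Proof}
  The left side of \eqref{eq:second} is the covariance of $q_c$ and $q_d$ over the items. By
  \eqref{eq:centered} it is $\beta^2$ times the covariance $\delta_{c,d}\tau_c-\tau_c\tau_d$ of the
  indicators $\delta_{c,\gamma(\cdot)}$ and $\delta_{d,\gamma(\cdot)}$.

  For \eqref{eq:third} let $f$ be the monic cubic with the (not necessarily distinct) roots
  $$e_{1,c}-\beta\tau_c,\qquad e_{1,c}+\beta(1-\tau_c),\qquad e_{1,c}.$$
  Then $f(x)=x^3-sx^2+\ell(x)$, where $s=3e_{1,c}+\beta(1-2\tau_c)$ is the sum of the roots and
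  $\ell$ is affine, so that $\av{\ell(q_c)}=\ell(e_{1,c})$. By \eqref{eq:centered} every $q_c(k)$ is
  a root of $f$. Hence
  $$0=\av{f(q_c)}-f(e_{1,c})=(e_{3,c}-e_{1,c}^3)-s\,(e_{2,c}-e_{1,c}^2),$$
  which is \eqref{eq:third}.
\end{Proof}

The following is Theorem~1 of \cite{Schuster}, except that part~\ref{it:one} is stated there only
for $\#C^*=2$.

\begin{theorem}
  \label{thm:main}
  Consider a coder model $(\beta,\gamma,\mathbf{p})$ with $\tau_c<1$ for all $c\in C$. Put
  $$a_c:=e_{2,c}-e_{1,c}^2,\qquad C^*:=\{c\in C: a_c\neq0\},\qquad m^*:=\#C^*,$$
  and, for $c\in C^*$,
  $$b_c:=\frac{e_{3,c}-e_{1,c}^3}{e_{2,c}-e_{1,c}^2}-3e_{1,c}.$$
  \begin{enumerate}
  \item\label{it:zero} $C^*$ is empty if and only if $\beta=0$.
  \item\label{it:two} If $C^*$ is not empty, then $m^*\geq2$.
  \item\label{it:one} $\beta=\sqrt{4a_c+b_c^2}$ for every $c\in C^*$.
  \item\label{it:sum} If $m^*\geq3$, then
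    \begin{equation}
      \label{eq:beta-sum}
      \beta=\frac{1}{m^*-2}\left(\sum_{c\in C^*}\frac{e_{3,c}-e_{1,c}^3}{e_{2,c}-e_{1,c}^2}
        +3\sum_{c\in C\setminus C^*}e_{1,c}-3\right).
    \end{equation}
  \item\label{it:pairs} Suppose $m^*\geq3$. Write $C^*=\{c_1,\ldots,c_{m^*}\}$, $\tau_i:=\tau_{c_i}$
    and
    $$\rho_{i,j}:=\frac{e_{2,c_i,c_j}-e_{1,c_i}e_{1,c_j}}{e_{2,c_i}-e_{1,c_i}^2}.$$
    A vector $\lambda\in\R^{m^*}$ satisfies
    \begin{align}
      \lambda_i\rho_{i,j}&=\lambda_k\rho_{k,j}\quad\text{for all } i,j,k\in\N_{m^*}
        \text{ with } i\neq j\neq k,\label{eq:system}\\
      \sum_{i=1}^{m^*}\lambda_i&=m^*-1\label{eq:normalization}
    \end{align}
    if and only if $\lambda_i=1-\tau_i$ for all $i$. For this vector
    \begin{equation}
      \label{eq:beta-pairs}
      \beta=\sqrt{\frac{\sum_{c\in C}(e_{2,c}-e_{1,c}^2)}{1-\sum_{j=1}^{m^*}(1-\lambda_j)^2}}.
    \end{equation}
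  \end{enumerate}
\end{theorem}

\begin{Proof}
  Proposition~\ref{prop:moments} gives
  $$a_c=\beta^2\tau_c(1-\tau_c)\quad(c\in C),\qquad b_c=\beta(1-2\tau_c)\quad(c\in C^*).$$

  \ref{it:zero}, \ref{it:two} If $\beta=0$, then $C^*$ is empty and there is nothing more to prove.
  So let $\beta>0$. As all $\tau_c<1$, we have $C^*=\{c:\tau_c>0\}$, and the sum
  $\sum_{c\in C^*}\tau_c=1$ has at least two terms.

  \ref{it:one} We have $4a_c+b_c^2=\beta^2\bigl(4\tau_c(1-\tau_c)+(1-2\tau_c)^2\bigr)=\beta^2$.

  \ref{it:sum} Since $\sum_{c\in C}e_{1,c}=1$, the bracket in \eqref{eq:beta-sum} is
  $\sum_{c\in C^*}b_c=\beta(m^*-2)$.

  \ref{it:pairs} By \eqref{eq:second}, $\rho_{i,j}=-\tau_j/(1-\tau_i)$ for $i\neq j$. Cancelling
  $-\tau_j\neq0$ turns \eqref{eq:system} into
  $$\frac{\lambda_i}{1-\tau_i}=\frac{\lambda_k}{1-\tau_k},$$
  and every pair $i,k$ occurs because $m^*\geq3$. So \eqref{eq:system} says exactly that $\lambda$
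  is a multiple of $(1-\tau_i)_i$. The entries of this vector sum to $m^*-1$, so
  \eqref{eq:normalization} says exactly that the factor is~$1$. Finally,
  $0<\sum_{c\in C}a_c=\beta^2\bigl(1-\sum_{j}\tau_j^2\bigr)$, which gives \eqref{eq:beta-pairs}.
\end{Proof}

By part~\ref{it:one} no distinction between $m^*=2$ and $m^*\geq3$ is necessary once three coders
are available: the three expectations $e_{1,c}$, $e_{2,c}$, $e_{3,c}$ of any single category
$c\in C^*$ determine $\beta$.

\section{A Numerical Example}
\label{sec:example}

For two categories the double coincidences do not in general determine $\beta$
\cite[Proposition~6]{Schuster}. The following two models, with $C=\{c,d\}$ and $N=10$, show how the
sum $s$ of the roots supplies the missing information. All entries are exact.

\begin{center}
  \begin{tabular}{ccc|c|ccc|cc}
    $\beta$ & $\tau_c$ & $p_c$ & values of $q_c$ & $e_{1,c}$ & $e_{2,c}$ & $e_{3,c}$ & $s$ & $b_c$\\
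    \hline
    $0.4$ & $0.5$ & $0.5$ & $0.3,\ 0.7$ & $0.5$ & $0.29$ & $0.185$ & $1.5$ & $0$\\
    $0.5$ & $0.2$ & $0.8$ & $0.4,\ 0.9$ & $0.5$ & $0.29$ & $0.197$ & $1.8$ & $0.3$
  \end{tabular}
\end{center}

The models share $e_{1,c}$ and $e_{2,c}$, hence all expected frequencies for two coders, and
$a_c=0.04$ in both. The quotient $(e_{3,c}-e_{1,c}^3)/a_c$ equals $0.3+0.7+0.5$ in the first and
$0.4+0.9+0.5$ in the second. Theorem~\ref{thm:main}\ref{it:one} returns $\sqrt{0.16}=0.4$ and
$\sqrt{0.16+0.09}=0.5$, respectively.

\end{document}
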